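# HOW MANY FALSE POSITIVES SURVIVE MAXIMUM-CONTRAST SUBAGGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-contrast subagging fits weighted Lassos on disjoint blocks of $N$ out of $n$ observations and intersects the selected sets. Its known guarantee assumes that the noise variables are selected exchangeably. We find its worst-case number of false positives without that assumption. The setting is a bounded, well-conditioned random design satisfying the population irrepresentable condition, a strong $s$-sparse signal in $\mathbb R^p$, weights of size $O(1/N)$, and $s\log^4(np)\lesssim N\lesssim s^2/\log(np)$.

One fit makes $O(s^2/N)$ false selections on average. In general aggregation gains nothing: we construct a design on which each fit, with high probability, selects the same $\Omega(s^2/N)$ noise variables. For large $p$, this persists when the blocks and integer weights are arbitrary functions of the design. If the noise variables are nearly uncorrelated given the signal variables, and $n\gtrsim s^2\log(np)$, then intersection with continuous uniform weights leaves only $O(s^3/N^2)$ false positives. This rate is sharp, whereas voting at a fixed threshold below one can still leave $\Omega(s^2/N)$.

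## 1. Introduction

Suppose that we observe $n$ independent copies $(x_i,y_i)$ of a pair satisfying
$$y=x^T\beta^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2),$$
where $x\in\mathbb R^p$ is independent of $\varepsilon$ and $\beta^*$ has support $S$ of size $s$. When only $N\ll n$ rows can be processed at once, the available estimators are the *sub-Lassos*
$$\hat\beta(w)\in\arg\min_\beta\Big\{\frac12\sum_i w_i(y_i-x_i^T\beta)^2+\lambda\|\beta\|_1\Big\},$$
where at most $N$ of the weights $w_i\ge0$ are nonzero. We write $\hat S(w)$ for the support of $\hat\beta(w)$.

*Voting* keeps the variables chosen by at least a fraction $\tau$ of the fits. Bradic [4] proposed *maximum-contrast* selection instead. The rows are split at random into $M=n/N$ blocks. One takes the union of the supports over several weightings of a block, and then the intersection over the blocks. This is repeated for $B$ partitions, and the $B$ intersections are put to a vote.

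The aim is to recover $S$ when the irrepresentable condition holds for the full data but fails on the blocks. Theorem 3 of [4] addresses this by assuming that the selection indicators of the noise variables are exchangeable. That assumption makes every noise variable rarely selected when $p\gg s$. The revised version of [4] suggests that it can be relaxed. We ask what remains true without it.

Earlier work does not settle this. The bounds for stability selection [8, 14] and for its extension to small blocks [2] control variables whose selection probability is low. They do not bound the number of noise variables whose selection probability is close to one. The Bolasso [1] rests on the observation that intersection removes any variable that is occasionally dropped, but its analysis is for fixed $p$. Sparse eigenvalue conditions give $O(s)$ false positives per fit [19].

For Gaussian rows, a single fit is already consistent when $N\gtrsim s\log p$ [18]. For binary graphical models, [12] transfers a stronger incoherence condition from the population to the sample at $N\gtrsim s^3\log p$. The role of shrinkage in creating false positives is explained in [16]. A quadratic sample size also appears in [5], in a model where the signal and noise may adapt to the design. Our signals are fixed in advance.

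We obtain the following worst-case orders for the number of false positives. They hold under Conditions 1 and 2 below, for the weights and the ranges of $n$ and $N$ stated in the theorems, and for at most $(np)^8$ fits.

| | One fit | Voting, fixed $\tau<1$ | Maximum contrast, uniform weights |
|---|---|---|---|
| General designs | $s^2/N$ | $s^2/N$ | $s^2/N$ |
| Weak partial correlation | $s^2/N$ | $s^2/N$ | $s^3/N^2$ |

There are two main results. Theorem 2 gives the lower bound in the first row and extends it to design-dependent subsampling. Theorem 3 gives the upper bound in the last entry, where intersection squares the ratio of false to true discoveries from $s/N$ to $(s/N)^2$.

We write $|v|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\langle v,v'\rangle_w=\sum_iw_iv_iv_i'$, and $\ell=\log(np)$. The design matrix is $X$. The phrase "with high probability" (w.h.p.) means with probability at least $1-(np)^{-10}$. Constants $c,C,C_0$ may depend on the parameters $L,\kappa,\alpha$ introduced below, and on nothing else.

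Section 2 treats general designs and Section 3 treats weak partial correlation. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2. Limits of Aggregation

Let $\Sigma=Exx^T$. Define $a\in\mathbb R^p$ by $a_S=\Sigma_{SS}^{-1}\operatorname{sign}(\beta_S^*)$ and $a_{S^c}=0$, and put $z^*=\Sigma a$.

**Condition 1 (design).** For a constant $L\ge2$,
$$\|x\|_\infty\le L\ \text{ a.s.},\qquad L^{-1}I\preceq\Sigma\preceq LI,\qquad \|z^*_{S^c}\|_\infty\le1-1/L .$$

**Condition 2 (signal).** $\sigma\le\lambda\sqrt s$ and $\min_{j\in S}|\beta_j^*|\ge5L\lambda\sqrt s$.

The last inequality in Condition 1 is the population irrepresentable condition. We assume throughout that, for a sufficiently large $C_0$,
$$C_0\,s\,\ell^4\le N\le n. \tag{1}$$
By Lemma 1, each block then satisfies w.h.p. a restricted eigenvalue condition of the kind required in [4].

**Definition 1.** Fix $\kappa\ge1$. A weight vector is *admissible* if it has at most $N$ nonzero entries, sums to one, and has $\max_i w_i\le\kappa/N$. It is *integral* if it is proportional to a vector in $\{0,\dots,n\}^n$. *Uniform weights* on a block are independent and uniformly distributed on $[0,2/N]$.

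Uniform weights have w.h.p. a sum in $[1/2,2]$. After normalization, which only rescales $\lambda$, they are admissible with $\kappa=4$.

**Theorem 1.** *Assume Conditions 1 and 2 and (1). Let $w$ be a fixed admissible vector or a vector of uniform weights. Then*
$$E|\hat S(w)\setminus S|\le Cs^2/N .$$
*Moreover, w.h.p. $S\subseteq\hat S(w)$ and $|\hat S(w)\setminus S|\le Cs^2\ell/N$.*

By Markov's inequality, voting leaves at most $Cs^2/(\tau N)$ false positives on average. Taking $N=n$ shows that the full Lasso recovers $S$ when $n\ge Cs^2\ell$.

For lower bounds we take $\sigma=0$ and $\beta^*=\mathbf 1_S$. Condition 2 then reads $\lambda\le\lambda_0:=1/(5L\sqrt s)$.

**Definition 2.** Let $T\subseteq S^c$. The pair $(S,T)$ *traps* $w$ if, for this noiseless model and every $\lambda\in(0,\lambda_0]$, the sub-Lasso is unique and $S\cup T\subseteq\hat S(w)$.

**Theorem 2.** *There is an absolute constant $L$ with the following property. Assume (1), $N\le cs^2/\ell$ and $p\ge3s$, and let $G=\lfloor p/(3s)\rfloor$. There exist a law for $x$ and disjoint sets $S_g,T_g$, $1\le g\le G$, with*
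$$|S_g|=s,\qquad |T_g|\ge cs^2/N,$$
*such that Condition 1 holds for every signal $\mathbf 1_{S_g}$, and:*

*(i) for each $g$ and each fixed admissible $w$, w.h.p. $(S_g,T_g)$ traps $w$;*

*(ii) w.h.p., simultaneously for all integral admissible $w$, the pair $(S_g,T_g)$ traps $w$ for all but at most $2N$ values of $g$.*

A variable selected by every fit survives all unions, intersections and votes. So (i) shows that aggregation with data-independent blocks and weights does not improve the order in Theorem 1. This remains so when $n\ge Cs^2\ell$, where the full Lasso is exact.

Part (ii) lets the statistician inspect all of $X$ before choosing integral admissible weights and their supports. The choice may use leverage scores, the eigenvalue criterion of [4, Theorem 7], or any other rule. If at most $G/(4N)$ fits are used, then for at least half of the $G$ signals every fit is trapped. For maximum contrast, one trapped weighting per block is enough. Hence $T_g$ survives for at least half of the signals once $p\ge12snB$.

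**Remark 1.** The construction has two generations of false positives. Rare rows make about $s^2/N$ noise variables enter the fit with random signs, and intersection could remove these. But soft thresholding gives their coefficients a positive mean. Their sum therefore leaves a component of predictable sign in the residual, and a second group of variables is correlated with that component.

## 3. Maximum Contrast with Uniform Weights

The construction just described needs correlation among the noise variables. Let
$$\Gamma=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c}$$
be their second-moment matrix after regression on the signal variables.

**Condition 3 (weak partial correlation).** $\max_j\sum_{j'\ne j}|\Gamma_{jj'}|\le1/(16L^2)$.

This condition allows noise variables to be correlated with signal variables, and it imposes no symmetry.

**Theorem 3.** *Assume Conditions 1–3, (1), $N\le s^2$ and $n=MN\ge Cs^2\ell$. Fit each of the $M$ blocks once, with uniform weights, and let $\hat S_1,\dots,\hat S_M$ be the supports. There is a nonrandom set $T\subseteq S^c$ with*
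$$|T|\le Cs^3/N^2$$
*such that, with probability at least $1-(np)^{-8}$,*
$$S\subseteq\bigcap_{m=1}^M\hat S_m\subseteq S\cup T .$$
*In particular, recovery is exact if also $N\ge Cs^{3/2}$.*

The set $T$ does not depend on the partition. The same inclusions therefore hold for a vote over $B$ partitions, with failure probability at most $B(np)^{-8}$. The next result shows that the gain is due to intersection and that its order cannot be improved.

**Theorem 4.** *Assume (1) and $p\ge3s$. In each part below, $L$ is an absolute constant.*

*(i) Let $\alpha\in(0,1/2]$ and $N\le cs^2/\ell$. There is a noiseless model with $\beta^*=\mathbf 1_S$, satisfying Conditions 1 and 3, and a set $V$ of at least $cs^2/N$ noise variables, with the following property. For each fixed admissible $w$, w.h.p.*
$$|V\setminus\hat S(w)|\le\alpha|V|\quad\text{for all }\lambda\in(0,\lambda_0].$$

*(ii) If $N\le cs^{3/2}$, the conclusions of Theorem 2 hold with $|T_g|\ge cs^3/N^2$, for a law that also satisfies Condition 3 for every signal $\mathbf 1_{S_g}$.*

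If all fits satisfy the conclusion of (i), voting with $\tau\le1-2\alpha$ keeps at least half of $V$. On the same design, take $Cs^{3/2}\le N\le cs^2/\ell$, $n\ge Cs^2\ell$, $\lambda\le\lambda_0/2$ and uniform weights. Then, with probability tending to one, every block makes at least $cs^2/N$ false selections, yet the intersection equals $S$.

## 4. Discussion

Exchangeability cannot simply be deleted from the theory of maximum-contrast subagging. With only Conditions 1 and 2, the blocks must be as large, up to logarithmic factors, as those on which one Lasso already succeeds. Condition 3 is a substitute under which intersection lowers the critical exponent of $s$ from $2$ to $3/2$.

The results have three limitations.

- They concern aggregation of supports for strong signals. Thresholding the coefficients of one fit also succeeds for such signals.
- The lower bounds do not cover weights much larger than $1/N$, or weights that depend on the responses, as in the iterative scheme of [4, Section 6.2]. Nor do they cover random column penalties [8] or perturbations of the design [10].
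- The proof of Theorem 3 uses weights that vary continuously down to zero. We do not claim it for the multinomial weights of [4].

## APPENDIX: DETAILED PROOFS

We use the Hoeffding, Bernstein, matrix Bernstein, decoupling and Berry–Esseen inequalities in their standard forms [17]. Each high-probability bound holds with any fixed exponent in place of $10$ after adjusting constants. We therefore take polynomial union bounds without comment. The letter $\delta$ denotes a small constant, chosen before $C_0$.

## A. Preliminary Lemmas

For a given fit, put
$$\hat\Sigma=\sum_iw_ix_ix_i^T,\qquad\Delta=\hat\Sigma-\Sigma,\qquad\nu=\sum_iw_ix_i\varepsilon_i/\lambda,$$
$$b=(\hat\beta-\beta^*)/\lambda,\qquad r_i=\varepsilon_i/\lambda-x_i^Tb .$$
The optimality conditions are
$$z:=\sum_iw_ix_ir_i=\nu-\hat\Sigma b\ \in\ \partial\|\hat\beta\|_1. \tag{2}$$
Call the fit *regular* if
$$\max_{|U|\le s/\delta}\|\Delta_{UU}\|\le\delta,\qquad \|\nu\|_\infty+\|\Delta a\|_\infty\le C\sqrt{s\ell/N}. \tag{3}$$
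By (1), the last quantity is at most $\delta$.

**Lemma 1.** *Assume Conditions 1 and 2 and (1). A fit with fixed admissible weights, with uniform weights, or with uniform weights one of which is set to zero, is regular w.h.p. A regular fit is unique and satisfies*
$$|b|\le4L\sqrt s,\qquad b^T\hat\Sigma b\le8Ls,\qquad|\hat S|\le64L^2s,\qquad\operatorname{sign}\hat\beta_S=\operatorname{sign}\beta_S^* .$$

*Proof.* The argument is standard. Rudelson and Vershynin [13] show that, for $v_1,\dots,v_N\in[-1,1]^p$ and independent random signs,
$$E\max_{|U|\le q}\Big\|\sum_i\pm v_{iU}v_{iU}^T\Big\|\le C\sqrt q\,\log^2(Np)\max_{|U|\le q}\Big\|\sum_iv_{iU}v_{iU}^T\Big\|^{1/2}.$$
Let $Q$ be the maximum in (3). Symmetrization gives
$$EQ\le C\sqrt{s\ell^4/(\delta N)}\,(L+EQ)^{1/2},$$
so $EQ\le\delta/4$. The variable $Q$ is the supremum of an empirical process whose summands and total variance are at most $Cs/(\delta N)$. Talagrand's inequality for independent summands [7] gives $Q\le\delta$ w.h.p.

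Each coordinate of $\Delta a$ is a centred sum whose summands and total variance are at most $Cs/N$. Each coordinate of $\nu$ is conditionally Gaussian with variance at most $Cs/N$. This proves the second part of (3). Setting one weight to zero changes the means by only $O(1/N)$.

Now assume (3). By (2),
$$b^T\hat\Sigma b\le\tfrac32\|b_S\|_1-\tfrac12\|b_{S^c}\|_1,$$
so $\|b\|_1\le4\sqrt s|b|$. Split $b$ into groups of $s$ coordinates in decreasing order of magnitude. The Euclidean norms of the groups sum to at most $5|b|$, so $|b^T\Delta b|\le25\delta|b|^2$. Hence
$$|b|^2/(2L)\le b^T\hat\Sigma b\le2\sqrt s|b|.$$
This gives the first two bounds, and Condition 2 gives the signs.

For $U\subseteq\hat S$ with $|U|\le s/\delta$,
$$|U|/4\le|(\hat\Sigma b)_U|^2\le\|\hat\Sigma_{UU}\|\,b^T\hat\Sigma b\le16L^2s .$$
For small $\delta$ this forces $|\hat S|\le64L^2s$. Two minimizers differ by a sparse vector in the kernel of $\hat\Sigma$, and (3) forces that vector to vanish. ∎

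**Lemma 2.** *If $w$ and $w'$ give regular fits on the same data, then*
$$|b-b'|+\|z-z'\|_\infty\le C\sqrt s\sum_i|w_i-w_i'|\,|r_i'| .$$

*Proof.* By (2),
$$\hat\Sigma(b-b')+z-z'=\sum_i(w_i-w_i')x_ir_i'=:v.$$
Monotonicity of the subdifferential gives $(b-b')^T(z-z')\ge0$. Since $b-b'$ has $O(s)$ nonzero entries, (3) yields $|b-b'|\le C\sqrt s\|v\|_\infty$. It also yields $\|z-z'\|_\infty\le\|v\|_\infty+2L|b-b'|$. Finally, use $\|x_i\|_\infty\le L$. ∎

## B. Proofs of Section 2

### B.1. Proof of Theorem 1

Consider a regular fit. Put $d=b+a$, $g=\Delta a+\nu$ and $U=\hat S\setminus S$. Equation (2) becomes
$$\hat\Sigma d+z-z^*=g. \tag{4}$$
We have $z_S=z_S^*$, so $d^T(z-z^*)\ge\|d_U\|_1/L$. Also $\|g\|_\infty\le1/(2L)$. Multiplying (4) by $d^T$ gives $|d|^2/(2L)\le|d||g_S|$. Therefore
$$|d|\le2L|g_S|\le Cs\sqrt{\ell/N}. \tag{5}$$
For $j\in U$, equation (4) gives $|(\hat\Sigma d)_j|\ge1/(2L)$. Thus $|U|\le C|d|^2\le C|g_S|^2$, which proves the high-probability bound.

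For the expectation, $E|g_S|^2\le Cs^2/N$, and irregular fits contribute at most $p(np)^{-10}$. ∎

### B.2. Turning a residual component into false positives

In B.2–B.4 we take $\sigma=0$, $\beta^*=\mathbf 1_S$ and $\lambda=\lambda_0$. Until B.4, $w$ is a fixed admissible vector.

Let $x^0$ be a random vector with at most $2s$ coordinates, including $S$. Let $f$ be a random variable with $Ef^2\le1$ and $Efx_S=0$, and suppose that $(x^0,f)$ has the same law as $-(x^0,f)$. Append $k\le s$ variables
$$x_j=\eta_j+f/\sqrt k,\qquad j\in T, \tag{6}$$
where the $\eta_j$ are new independent random signs.

The enlarged vector has $z_T^*=0$, and
$$E(x^Tv)^2=|v_T|^2+E\big(v_0^Tx^0+f\,\mathbf 1^Tv_T/\sqrt k\big)^2 .$$
Consequently it satisfies Condition 1 with an absolute $L$, provided that $x^0$ does and that $|f|/\sqrt k$ is bounded by an absolute constant.

Let $b^0,r^0$ refer to the fit that uses only $x^0$. Inside $\langle\cdot,\cdot\rangle_w$, a random variable stands for its column of observations.

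**Lemma 3.** *Suppose that the enlarged vector satisfies Condition 1. Then w.h.p. the inequality $|\langle f,r^0\rangle_w|>34\sqrt k$ implies that the enlarged fit selects all of $T$.*

*Proof.* Both fits are regular w.h.p. The vector $(x^0,f,\eta)$ has squared norm $O(s)$ and bounded covariance. By matrix Bernstein, its weighted Gram matrix is w.h.p. within $C\sqrt{s\ell/N}$ of its mean.

Let $r^{[j]}$ be the residual of the enlarged fit with column $j$ deleted. Both $r^0$ and $r^{[j]}$ are independent of $\eta_j$. Hoeffding's inequality gives, w.h.p. for all $j\in T$,
$$|\langle\eta_j,\tilde r\rangle_w|\le C\sqrt{\ell/N}\,\|\tilde r\|_w,\qquad\tilde r\in\{r^0,r^{[j]}\}.$$
The right side is at most one whenever $\|\tilde r\|_w^2\le8Ls$.

Suppose that $b_j=0$ for some $j\in T$. Then $r=r^{[j]}$ on the rows of positive weight. Since $|z_j|\le1$, we obtain $|\langle f,r\rangle_w|\le2\sqrt k$. Using $|z_{j'}|\le1$, we then get
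$$|\langle\eta_{j'},r-r^0\rangle_w|\le4\qquad\text{for all }j'\in T. \tag{7}$$

The Lasso residual is the projection of the response onto a convex set, so it is 1-Lipschitz in the response. The vector $r$ is the residual of the smaller problem after $X_Tb_T$ is subtracted from the scaled response. Hence
$$\|r-r^0\|_w\le\|X_Tb_T\|_w\le2|b_T|.$$
Since $r-r^0=-X(b-b^0)$, it follows that $|b-b^0|\le C|b_T|$.

By the Gram matrix bound, the vector of inner products in (7) equals $-b_T$ up to an error of norm at most $|b_T|/2$. Thus $|b_T|\le8\sqrt k$. As $\|f\|_w\le2$,
$$|\langle f,r^0\rangle_w|\le2\sqrt k+2\|r-r^0\|_w\le34\sqrt k.\qquad∎$$

### B.3. The first generation

Fix $\alpha\in(0,1/2]$ and a large constant $D=D(\alpha)$. Let $m$ be the least odd integer with $m\ge DN/s$, and put $h=\lfloor s/(2m)\rfloor$. If $N\le cs^2/\ell$, then
$$h\ge s^2/(8DN)\ge C\ell.$$
Let $V$ index $h$ noise variables. Choose disjoint sets $I_j,I_j'\subset S$ of size $m$ for $j\in V$, and put $v_j=\mathbf 1_{I_j}-\mathbf 1_{I_j'}$.

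Let $\xi\in\{\pm1\}^S$ and $\rho,\zeta\in\{\pm1\}^V$ have independent uniform entries. Let $\chi\in\{0,\pm1\}$ be symmetric and independent of them, with $E\chi^2=1/s$. Define
$$x_S=\xi+\chi\Big(\mathbf 1+\sum_{j\in V}\rho_jv_j\Big),\qquad x_j=H_j+\zeta_j+\frac{\mathbf 1^Tx_S}{2s}\quad(j\in V),\qquad f=\frac1{\sqrt h}\sum_{j\in V}\zeta_j,$$
where $H_j=\operatorname{sign}(\mathbf 1_{I_j}^T\xi)-\operatorname{sign}(\mathbf 1_{I_j'}^T\xi)$. Put $x^0=(x_S,x_V)$. The pair $(x^0,f)$ is symmetric, and $\|x^0\|_\infty\le4$.

We have
$$\Sigma_{SS}=I+\frac1s\Big(\mathbf 1\mathbf 1^T+\sum_jv_jv_j^T\Big).$$
Its eigenvalues lie in $[1,2]$, and $a_S=\mathbf 1/2$. Also $EH_jx_S=\mu_0v_j$, where $\mu_0=E|\xi_1+\dots+\xi_m|/m$. Khintchine's inequality gives $1/2\le m\mu_0^2\le1$.

Put $\mu=\mu_0/(1+2m/s)$. The regression of $x_j$ on $x_S$ has coefficient vector $\mu v_j+\mathbf 1/(2s)$ and residual
$$\tilde x_j=H_j+\zeta_j-\mu v_j^Tx_S .$$
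It follows that
$$z_j^*=\tfrac12,\qquad\Gamma=\theta I\ \text{ with }1\le\theta\le3,\qquad Efx_S=0,\qquad Efx_j=h^{-1/2}.$$
The matrix of regression coefficients has norm at most $2$. So $x^0$ satisfies Conditions 1 and 3 with an absolute $L$.

**Lemma 4.** *W.h.p., the fit on $x^0$ selects all but at most $\alpha h$ variables of $V$, and $|\langle f,r^0\rangle_w|\ge\sqrt h/20$.*

*Proof.* Let $\Delta^+$ be the deviation of the weighted Gram matrix of $(x^0,f)$ from its mean. Matrix Bernstein, (5) and (1) give, w.h.p.,
$$\|\Delta^+\|\,|d|\le C\ell\sqrt{s/N}\cdot s/\sqrt N\le\delta\sqrt h. \tag{8}$$
Write (4) as $\Sigma d+z-z^*=\Delta a-\Delta d$ and eliminate $d_S$. For $j\in V$ this gives
$$\theta d_j+z_j=\tfrac12+\langle\tilde x_j,Xa\rangle_w+e_j',\qquad|e'|\le C\delta\sqrt h.$$

The variable $A_j=H_j+\zeta_j-\mu v_j^T\xi$ has bounded sub-Gaussian norm and is independent of $\chi$. Direct expansion gives
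$$\tilde x_j\,x^Ta=-\mu ms\chi^2\rho_j+Y_j,\qquad Y_j=\tfrac12A_j(\mathbf 1^T\xi+s\chi)-\mu m\chi\rho_j\mathbf 1^T\xi .$$
Here $EY_j=0$ and $E|Y_j|^q\le q!(Cs)^{q-1}$ for $q\ge2$. The same holds for $fx^Ta$. By Bernstein's inequality, the weighted means of all these variables are w.h.p. at most $C\sqrt{s\ell/N}\le\delta$ in absolute value.

With $\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-1)_+$, we conclude that
$$\theta d_j=\operatorname{soft}(\tfrac12+F_j+e_j),\qquad F_j=-\mu ms\sum_iw_i\chi_i^2\rho_{ij},\qquad|e|\le C\delta\sqrt h. \tag{9}$$

Let $\omega=\sum_iw_i^2\in[1/N,\kappa/N]$. W.h.p., $\sum_iw_i^2\chi_i^2\in[\omega/(2s),2\omega/s]$. Condition on such values of the $\chi_i$. The $F_j$ are then independent, identically distributed Rademacher sums with variance in $[D/16,4\kappa D]$. The ratio of the largest coefficient to the standard deviation is at most $C\sqrt{s/N}$. For large $D$, Berry–Esseen gives $P(|F_j|\le2)\le\alpha/4$.

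Since $h\ge C\ell$, w.h.p. at most $\alpha h/2$ indices have $|F_j|\le2$. At most $C\delta^2h$ indices have $|e_j|>1/2$. By (9), all the others are selected.

For $t\ge0$, the sum $\operatorname{soft}(\frac12+t)+\operatorname{soft}(\frac12-t)$ is nonnegative, and it equals one when $t\ge3/2$. By symmetry,
$$E\operatorname{soft}(\tfrac12+F_j)\ge7/16 .$$
These variables are independent and sub-Gaussian, so their average is w.h.p. at least $1/3$. Since soft thresholding is 1-Lipschitz, (9) gives $\sum_{j\in V}d_j\ge h/10$.

Finally, $r^0=Xa-Xd$, and (8) gives
$$\langle f,r^0\rangle_w\le\delta-h^{-1/2}\sum_{j\in V}d_j+\delta\sqrt h\le-\sqrt h/20.\qquad∎$$

### B.4. Proof of Theorem 2

Take $\alpha=1/2$ and apply (6) with $k=\lfloor h/10^6\rfloor$. Then $|f|/\sqrt k\le2000$, so Condition 1 holds with an absolute $L$. By Lemmas 1, 3 and 4, w.h.p. the fit on these at most $3s$ columns is regular and selects $S\cup T$.

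Place $G$ independent copies of this design side by side, and fill the remaining columns with independent random signs. All coordinates have mean zero, so $\Sigma$ is block diagonal. Thus Condition 1 holds for each $S_g$.

Fix $g$ and $w$, and let $r$ be the residual of the fit restricted to copy $g$. Changing the sign of row $i$ within that copy preserves the law of $X$ and the restricted objective, and it changes the sign of $r_i$. Conditionally on all other columns, Hoeffding's inequality therefore gives w.h.p.
$$|\langle x_j,r\rangle_w|\le C\sqrt{\ell/N}\,\|r\|_w<1\qquad\text{for all }j\text{ outside copy }g. \tag{10}$$
The restricted solution is then the unique solution of the full problem. For $\lambda<\lambda_0$, the vector $\beta^*+\lambda b$ satisfies the same conditions (2), and it is again unique. This proves (i).

For (ii), define two failure events for each $g$.

- $E_g^-$: the restricted fit is irregular, or it misses part of $T_g$, or $|\langle x_j,r\rangle_w|\ge1$ for a filler column or a column of an earlier copy.
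- $E_g^+$: $|\langle x_j,r\rangle_w|\ge1$ for a column of a later copy.

If neither occurs, then $(S_g,T_g)$ traps $w$.

Reveal the filler columns and then the copies in increasing order. The event $E_g^-$ is determined at step $g$, and its conditional probability given the past is at most $(np)^{-10}$. So the probability that $N$ of these events occur is at most $G^N(np)^{-10N}$. Revealing the copies in decreasing order gives the same bound for the events $E_g^+$.

There are at most $(n(n+1))^N$ integral admissible vectors, and a union bound over them proves (ii). ∎

## C. Proofs of Section 3

### C.1. Proof of Theorem 3

Consider one block with uniform weights. If its fit is irregular, redefine $b=0$ and $z=z^*$, and define $r$ from this $b$. For $j\notin S$ put $\phi_j=b_j+z_j$. Then $b_j=\operatorname{soft}(\phi_j)$, and $z_j$ is $\phi_j$ clipped to $[-1,1]$.

For a small constant $c_1$, let
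$$q_j=P(|\phi_j|<1),\qquad T=\{j\notin S:\ q_j\le c_1N/s^2\}.$$
The blocks are independent. For $j\notin S\cup T$, the probability that $|\phi_j|\ge1$ in all of them is at most $\exp(-c_1n/s^2)$. Together with Lemma 1, this gives the two inclusions in the theorem.

It remains to bound $|T|$. We show that each variable in $T$ has an essentially fixed sign, and then that few variables can have a fixed sign.

**Step 1: a Poincaré inequality.** We use a paired sample, a device familiar from [15]. Take $2N$ independent observations, indexed by $(i,+)$ and $(i,-)$, and an independent standard Gaussian vector $\gamma\in\mathbb R^N$. Put $U_i=2\Phi(\gamma_i)-1$, where $\Phi$ is the normal distribution function. Give row $(i,\pm)$ the weight $2(\pm U_i)_+/N$. The resulting fit has the law of our block fit.

Fix $j\notin S$ and write $\phi=\phi_j$. Define $\phi^\circ$ in the same way from $U_i^\circ=-\operatorname{sign}(U_i)|U_i'|$, where $U'$ is an independent copy of $U$. The two fits use complementary rows and independent weights, so $\phi$ and $\phi^\circ$ are independent. They also have the same conditional law given the $2N$ observations.

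Put $\pi=(np)^{-5}$. Outside an event of probability $C\pi$, the observations have the following three properties:

- every set of at most $s/\delta$ columns has operator norm at most $C\sqrt N$;
- $|\varepsilon|\le C\sigma\sqrt N$;
- the conditional probability of an irregular fit is at most $\pi$.

Fix such observations. Every regular fit has $|r|\le C\sqrt{Ns}$, where the norm runs over all $2N$ rows. The map $\gamma\mapsto w$ is $(2/N)$-Lipschitz. By Lemma 2 and Cauchy–Schwarz, $\phi$ is $\Lambda$-Lipschitz on the set of $\gamma$ that give regular fits, where
$$\Lambda=Cs/\sqrt N\ge1 .$$
Extend this restriction to a $\Lambda$-Lipschitz function $\tilde\phi$ on $\mathbb R^N$.

Let $\psi$ be 1-Lipschitz, bounded by $R$ in absolute value, and constant on each side of an open interval $J$. Then $|\nabla(\psi\circ\tilde\phi)|\le\Lambda\mathbf 1\{\tilde\phi\in J\}$ almost everywhere. The Maurey–Pisier inequality [11] gives $E|F(\gamma)-EF(\gamma)|\le2E|\nabla F(\gamma)|$ for Lipschitz $F$.

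Apply it to $F=\psi\circ\tilde\phi$, and compare both $\psi(\phi)$ and $\psi(\phi^\circ)$ with the conditional mean of $F$. Averaging over the observations gives
$$E|\psi(\phi)-\psi(\phi^\circ)|\le C\Lambda P(\phi\in J)+C(\Lambda+R)\pi. \tag{11}$$

**Step 2: variables in $T$ have a fixed sign.** Let $j\in T$. Since $q_j\le1/2$, there is a nonrandom sign $u_j$ with $P(u_j\phi_j\ge1)\ge1/4$.

Take $\psi$ in (11) to be clipping to $[-1,1]$. By independence,
$$P(\phi_j\ge1)P(\phi_j\le-1)\le C\Lambda(q_j+\pi),$$
and hence $P(u_j\phi_j<1)\le C\Lambda(q_j+\pi)$.

Next take $\psi(t)=\min\{(1-u_jt)_+,R\}$ with $R=2+4L\sqrt s$. By Lemma 1, the truncation does not affect $\psi(\phi_j)$. By independence, the left side of (11) is at least $E\psi(\phi_j)/4$. For small $c_1$ we obtain
$$E(1-u_j\phi_j)_+\le C\Lambda^2q_j+Cs\pi\le1/(2L^2).$$

Since $0<\Gamma_{jj}\le L$, we have pointwise
$$u_j(z_j+\Gamma_{jj}b_j)\ge1-L(1-u_j\phi_j)_+ .$$
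Write $\bar b=Eb$ and $\bar z=Ez$. Condition 1 now gives
$$u_j(\bar z_j-z_j^*+\Gamma_{jj}\bar b_j)\ge1/(2L),\qquad j\in T. \tag{12}$$

**Step 3: the averaged optimality conditions.** We claim that
$$|\bar z+\Sigma\bar b|\le Cs^{3/2}/N. \tag{13}$$
The proof is a leave-one-out stability argument in the manner of [3]. Compare also the bias bounds for averaged smooth estimators in [20].

Let $b^{(i)}$ come from the fit with $w_i$ set to zero, with the same convention for irregular fits. Put $r_i^{(i)}=\varepsilon_i/\lambda-x_i^Tb^{(i)}$. The vector $b^{(i)}$ is independent of $(x_i,\varepsilon_i,w_i)$. For a unit vector $v$, it follows that
$$E\big[w_i(v^Tx_i)r_i^{(i)}\big]=-N^{-1}v^T\Sigma Eb^{(i)},\qquad E(r_i^{(i)})^2\le Cs.$$
By (2), up to the contribution of irregular fits,
$$v^T(\bar z+\Sigma\bar b)=\sum_iE\big[w_i(v^Tx_i)(r_i-r_i^{(i)})\big]+\frac1N\sum_iv^T\Sigma E(b-b^{(i)}).$$
By Cauchy–Schwarz, all irregular fits together contribute at most $Cs\sqrt p\,(np)^{-5}$ to this identity and to its right side. This is negligible.

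When both fits are regular, Lemma 2 and the sparsity of $b-b^{(i)}$ give
$$|b-b^{(i)}|\le C\frac{\sqrt s}N|r_i^{(i)}|,\qquad|r_i-r_i^{(i)}|\le C\frac sN|r_i^{(i)}| .$$
Since $w_i\le2/N$ and $E(v^Tx_i)^2\le L$, another application of Cauchy–Schwarz proves (13).

**Step 4: counting.** We have $\bar z_S=z_S^*$. Eliminating $\bar b_S$ from (13) gives
$$\Gamma\bar b_{S^c}+(\bar z-z^*)_{S^c}=e,\qquad|e|\le Cs^{3/2}/N .$$
Let $O$ be the off-diagonal part of $\Gamma$. The vector whose coordinates appear in parentheses in (12) equals
$$e-O\bar b_{S^c}=(I-O\Gamma^{-1})e+O\Gamma^{-1}(\bar z-z^*)_{S^c}.$$

Since $\Gamma_{jj}\ge1/L$, Condition 3 gives $\|\Gamma^{-1}\|_{\infty\to\infty}\le2L$. Every coordinate of the last term is therefore at most $1/(4L)$ in absolute value. By (12),
$$|((I-O\Gamma^{-1})e)_j|\ge1/(4L)\qquad\text{for all }j\in T.$$
Hence $|T|\le C|e|^2\le Cs^3/N^2$. ∎

### C.2. Proof of Theorem 4

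For (i), use one copy of the design $x^0$ of B.3, padded with independent random signs. Apply Lemma 4 and (10).

For (ii), we use the bias of an inverted sample Gram matrix. This effect is known from the study of sketching [6, 9]. Let $\xi\in\{\pm1\}^S$ be uniform. Independently, let $(R^2,\varphi)$ equal $(1/2,1)$ or $(3/2,-1/3)$ with equal probabilities, where $R>0$. Put
$$x^0=R\xi,\qquad f=\tfrac18\varphi R\operatorname{sign}(\mathbf 1^T\xi).$$
Then $E\varphi R^2=0$ and $E\varphi R^4=-1/4$. Consequently $Ex^0x^{0T}=I$ and $Efx^0=0$. Also $Ef^2=1/192$. The enlargement (6), and its replication in B.4, satisfy Conditions 1 and 3 with $L=2$.

Write $t=\sum_iw_if_ix_i^0$. For a regular fit,
$$\langle f,r^0\rangle_w=t^T(I+\Delta)^{-1}\mathbf 1=t^T\mathbf 1-t^T\Delta\mathbf 1+t^T\Delta^2(I+\Delta)^{-1}\mathbf 1 .$$
The pair $(x^0,f)$ is sub-Gaussian, and the assumed range of $N$ implies $C_0\ell^4\le\sqrt s$. A net argument gives $|t|+\|\Delta\|\le C\sqrt{s/N}$, both w.h.p. and in $L^q$ for $q=C\ell$. Thus the last term is w.h.p. $O(s^2/N^{3/2})$. The first term is w.h.p. $O(\sqrt{s\ell/N})$.

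Expand the middle term as a double sum over rows. Its diagonal part is
$$-\tfrac18\sum_iw_i^2\varphi_iR_i^2(sR_i^2-1)|\mathbf 1^T\xi_i| .$$
Its mean is
$$\frac s{32}\,E|\mathbf 1^T\xi|\sum_iw_i^2\ \ge\ \frac{s^{3/2}}{48N},$$
and its deviation from the mean is w.h.p. $O(s^{3/2}\sqrt\ell/N^{3/2})$.

By decoupling, the off-diagonal part has $L^q$ norm at most $4\|t^T\Delta'\mathbf 1\|_{L^q}$, where $\Delta'$ is an independent copy of $\Delta$. Given $\Delta'$, the variable $t^T\Delta'\mathbf 1$ is sub-Gaussian with parameter $C|\Delta'\mathbf 1|/\sqrt N$. So this $L^q$ norm is at most $Cs\sqrt\ell/N$. By Markov's inequality, the off-diagonal part is w.h.p. of that order.

Under (1) and $N\le cs^{3/2}$, each error is an arbitrarily small multiple of $s^{3/2}/N$. Hence w.h.p.
$$\langle f,r^0\rangle_w\ge s^{3/2}/(50N).$$
Apply Lemma 3 with $k=\lfloor(s^{3/2}/(2000N))^2\rfloor$, which lies between $1$ and $s$. The replication argument of B.4 completes the proof. ∎
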